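\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\Box$\medskip}
\title{Conditional strong approximation of the general bootstrap:
exact rates and an application to kernel density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We approximate the weighted bootstrap empirical process by a
Brownian bridge that is independent of the data. The error bound holds for
every sample and all exchangeable weights. For i.i.d.\ continuous data it has
the exact order, whatever the weights. For weights with an exponential moment
it gives the Koml\'os--Major--Tusn\'ady rate $n^{-1/2}\log n$, also under weak
dependence, and it improves in the tails. No resampling method of any kind has
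a better rate uniformly in the distribution of the data. We apply the result
to kernel density estimators with data-driven bandwidths.
\end{abstract}

\section{Introduction and Main Results}

Consider real observations $X_1,\dots,X_n$, $n\ge2$, for the moment i.i.d.\
with distribution function $F$. Write $F_n$ for their empirical distribution
function, $\alpha_n=\sqrt n(F_n-F)$, and $\|\cdot\|$ for the supremum norm.
Given exchangeable real weights $W_{1;n},\dots,W_{n;n}$ that sum to one and are
independent of the data, put
\[
F_n^*(t)=\sum_{i=1}^nW_{i;n}\one\{X_i\le t\},\qquad
\alpha_n^*=\sqrt n\,(F_n^*-F_n).
\]
This is the general bootstrap of Mason and Newton \cite{MN}. Multinomial
weights give Efron's bootstrap. Bouzebda and El-Dakkak \cite{BE} consider
\begin{equation}\label{iidw}
W_{i;n}=Z_i/(Z_1+\dots+Z_n),
\end{equation}
where the $Z_i$ are independent copies of a variable $Z>0$ satisfying
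\begin{enumerate}
\item[(A1)] $EZ=1$ and $EZ^2=2$;
\item[(A2)] $Ee^{tZ}<\infty$ for some $t>0$.
\end{enumerate}
Their main theorem asserts that there are Brownian bridges $B_n^*$ with
\begin{equation}\label{old}
P\big(\|\alpha_n^*-B_n^*(F)\|>3n^{-1/2}(K_1\log n+x)\big)
\le K_2e^{-K_3x/(1+\varepsilon)^2}+\eta,\qquad n\ge N(\varepsilon,\eta).
\end{equation}

The rate in (\ref{old}) is that of Koml\'os, Major and Tusn\'ady \cite{KMT}.
It was obtained for Efron's weights in \cite{CHK}, and for weights built from
an i.i.d.\ sequence in \cite{HKS,AB}. These approximations by $B_n^*(F)$
concern the joint law of data and weights. The bootstrap, however, is run with
the data held fixed, and a bridge that depends on the data need not be a bridge
given the data. For Efron's weights, Cs\"org\H{o} and Mason \cite{CM} obtained
bridges independent of the data at the rates $n^{-\nu}$, $\nu<1/4$. The same
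range occurs for finite sampling and exchangeable processes in \cite{Sh,EM}.
Logarithmic errors for exchangeable partial sums are proved in \cite{Ch,BG}
when the summands lie in a fixed finite set.

We construct bridges independent of the data for arbitrary exchangeable weights
and arbitrary samples, and we prove lower bounds. Several ideas are borrowed.
The dyadic scheme comes from \cite{KMT}, and the form of the tail refinement
from Mason and van Zwet \cite{MZ}. The parameter $\tau_n$ below is a variant of
Sakhanenko's \cite{Sa}. Merlev\`ede and Rio \cite{MR} changed the clock of a
Brownian motion by matching Haar coefficients. They treated a Poisson clock,
and Lemma \ref{clock} extends their idea to any clock. The use of short
increments for lower bounds goes back to B\'artfai and to Erd\H{o}s and R\'enyi
(see \cite{CR}).

From now on $F$ is any distribution function and $X_i=F^{-1}(U_i)$, where
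$U_1,\dots,U_n\in(0,1)$ have an \emph{arbitrary} joint law and are independent
of the weights. The i.i.d.\ case is that of independent uniform $U_i$. The
probability space is enlarged when needed.

The weights enter through the following quantities. Put $y_i=nW_{i;n}-1$ and
define $\sigma_n,\tau_n,\rho_n$ by
\[
\sigma_n^2=\frac1n\sum_iy_i^2,\qquad
\sum_iy_i^2e^{|y_i|/\tau_n}=e\sum_iy_i^2,\qquad
\rho_n=\tau_n\Big(2+\log\frac{n\sigma_n^2}{\tau_n^2}\Big),
\]
with $\tau_n=\rho_n=0$ if $\sigma_n=0$. Jensen's inequality gives
$\tau_n\ge\sum|y_i|^3/\sum y_i^2$. Since $\rho_n$ increases with $\tau_n$ as
long as $\tau_n\le\sigma_n\sqrt n$, we have
\begin{equation}\label{basic}
\sigma_n\le\tau_n\le\max_i|y_i|\le\sigma_n\sqrt n,\qquad
\rho_n\ge\sigma_n(2+\log n).
\end{equation}

The sample enters through a Hellinger distance. Let $I_j(t)$ be the dyadic
interval $(k2^{-j},(k+1)2^{-j}]$ containing $t$, and let
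$J_n=\lceil\log_2n\rceil$. Let $\mathcal P_t$ be the partition of $(0,1]$ into
$I_{J_n}(t)$ and the intervals $I_{j-1}(t)\setminus I_j(t)$, $1\le j\le J_n$.
With $N_I=\#\{i:U_i\in I\}$, set
\[
H_n^2=\max_{0<t\le1}\sum_{I\in\mathcal P_t}\big(\sqrt{N_I}-\sqrt{n|I|}\big)^2 .
\]
We shall see that $H_n^2=O_P(\log n)$ under the following Bernstein condition.
\begin{enumerate}
\item[(A3)] There is $\Lambda\ge1$ such that, whenever $|f|\le1/\Lambda$,
\[
E\exp\Big(\sum_if(U_i)-n\int_0^1f\Big)\le\exp\Big(\Lambda n\int_0^1f^2\Big).
\]
\end{enumerate}
Suppose that $F$ is the average of the distribution functions of the $X_i$, and
that the $U_i$ are their randomized transforms by $F$. Then (A3) holds with
$\Lambda=1$ for independent data, because $e^u\le1+u+u^2$ on $[-1,1]$. By
H\"older's inequality it holds with $\Lambda=m+1$ for $m$-dependent data. It
also holds for stationary Markov chains with an absolute $L^2$ spectral gap
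\cite{JSF}.

Let $\mathcal G_n$ be generated by $U_1,\dots,U_n$ and the order statistics of
the weights. Given a bridge $B_n^*$ and $1\le d\le n$, write
\[
\|g\|_d=\sup\{|g(t)|:F(t)\wedge(1-F(t))\le d/n\},\qquad
\Delta_n(d)=\sqrt n\,\|\alpha_n^*-\sigma_nB_n^*(F)\|_d .
\]
Thus $\Delta_n:=\Delta_n(n)$ is the error over the whole line.

\begin{theorem}\label{main}
There is a Brownian bridge $B_n^*$, independent of $\mathcal G_n$ and hence of
the data, with the following properties for all $x>0$.
\begin{enumerate}
\item[(i)] With a universal constant $C$,
\[
P\Big(\Delta_n>C\big\{\rho_n+\tau_nx+\sigma_nH_n\sqrt{\log n+x}\big\}
\,\Big|\,\mathcal G_n\Big)\le2e^{-x}.
\]
\item[(ii)] Under {\rm(A3)}, with $C$ depending only on $\Lambda$, and for
$1\le d\le n$,
\[
P\big(\Delta_n>C(\rho_n+\tau_nx)\big)\le3e^{-x},\qquad
P\big(\Delta_n(d)>C\tau_n(\log(2d)+x)\big)\le3e^{-x}.
\]
\item[(iii)] If the $U_i$ are exchangeable, $B_n^*$ is also independent of the
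vector of weights.
\end{enumerate}
\end{theorem}

For the weights (\ref{iidw}) the random factors can be removed.

\begin{theorem}\label{iid}
Take the weights {\rm(\ref{iidw})} and assume {\rm(A1)--(A3)}. There is a
Brownian bridge $B_n^*$, independent of the data, such that for all $n\ge2$,
$1\le d\le n$ and $x>0$,
\[
P\big(\|\alpha_n^*-B_n^*(F)\|_d>n^{-1/2}(K_1\log d+x)\big)\le K_2e^{-K_3x}.
\]
The positive constants depend only on $\Lambda$ and the law of $Z$. If the
$U_i$ are exchangeable, then $B_n^*$, the data and $(Z_1,\dots,Z_n)$ are
pairwise independent.
\end{theorem}

The case of i.i.d.\ data and $d=n$ gives the bound (\ref{old}) for every $n$,
with no $\eta$ and with an independent bridge. Mutual independence of the three
objects is impossible for nondegenerate $F$, since it would make $B_n^*$
independent of $\alpha_n^*$. We do not use the proof in \cite{BE}, whose term
$S_2(n)$ equals $\|\alpha_n\|$ and is not small.

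\head{Remark 1.} Let the data be i.i.d. By Theorem \ref{iid},
$E\exp(c\sqrt n\|\alpha_n^*-B_n^*(F)\|)\le n^C$. Apply Markov's inequality and
the Borel--Cantelli lemma to the conditional expectation given the data. Almost
surely, for all large $n$ and all $x>0$,
\begin{equation}\label{quenched}
P\big(\|\alpha_n^*-B_n^*(F)\|>n^{-1/2}(K_4\log n+x)\,\big|\,X_1,\dots,X_n\big)
\le e^{-K_5x}.
\end{equation}
Let $\Psi$ be a measurable functional, Lipschitz for $\|\cdot\|$, such that
$\Psi(B_n^*(F))$ has a bounded density. By (\ref{quenched}), independence and
\cite{KMT}, the bootstrap distribution function of $\Psi(\alpha_n^*)$ is almost
surely within $O(n^{-1/2}\log n)$ of that of $\Psi(\alpha_n)$, uniformly. This
is the statement needed for confidence bands.

\head{Remark 2.} Suppose that $\sup_nE\exp(\varepsilon n|W_{1;n}|)<\infty$ and
$1/\sigma_n=O_P(1)$, as for Efron's weights. For $\tau\ge2/\varepsilon$ we have
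$\sum y_i^2(e^{|y_i|/\tau}-1)\le C\tau^{-1}\sum e^{\varepsilon|y_i|}$. Hence
$\tau_n=O_P(1)$ and $\rho_n=O_P(\log n)$. Under (A3), summing the second bound
in Theorem \ref{main}(ii) over dyadic $d$ gives
\[
\sup_{1/n\le F(t)\le1-1/n}
\frac{|\alpha_n^*(t)-\sigma_nB_n^*(F(t))|}{\{F(t)(1-F(t))\}^{1/2-\nu}}
=O_P(n^{-\nu}),\qquad 0\le\nu<1/2.
\]
This doubles the range of \cite{CM}, since $\sigma_n=1+O_P(n^{-1/2})$ for
Efron's weights. Theorem \ref{main} also covers weights outside this class. For
subsampling $m\le n/2$ observations, $n\sigma_n^2/\tau_n^2$ lies in $[m,8m]$,
and the error for $\alpha_n^*/\sigma_n$ has order $m^{-1/2}\log(2m)$.

\medskip
The next result shows that the terms in $\rho_n$ and $H_n$ are both needed.

\begin{theorem}\label{lower}
Let $F$ be continuous. The following hold with universal $c,C>0$.
\begin{enumerate}
\item[(i)] Let the data be i.i.d.\ with distribution function $F$. For any
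Brownian bridge $B$, independent of the data or not, and any random variable
$s_n$ with $|s_n|\le2\sigma_n$,
\[
P\big(\sqrt n\,\|\alpha_n^*-s_nB(F)\|<\rho_n/x\big)\le Ce^{-cx},\qquad x>0.
\]
\item[(ii)] For arbitrary data and any bridge $B_n^*$ independent of
$\mathcal G_n$,
\[
E(\Delta_n\mid\mathcal G_n)\ge c\,\sigma_nH_n/\sqrt{\log n}-C\rho_n .
\]
\end{enumerate}
\end{theorem}

So for i.i.d.\ continuous data the best possible error has the exact order
$\rho_n/\sqrt n$, for every exchangeable system of weights. For arbitrary
samples, our two bounds on the term in $H_n$ differ by a factor $\log n$. Under
(A1) and (A2) we have $\liminf\tau_n\ge E|Z-1|^3$, so part (i) also shows that
$K_1$ must depend on the law of $Z$, both in Theorem \ref{iid} and in
(\ref{old}).

One may ask whether smoothing, or any other method, could do better. A
\emph{resampling rule} is any Markov kernel, not depending on $F$, that produces
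from $X_1,\dots,X_n$ a process $\beta_n$ with right-continuous paths.

\begin{theorem}\label{minimax}
There is a sequence $\eta_n\to0$ with the following property. For every
resampling rule there is an $F$ on $[0,1]$, with density at most $2$, such that
under i.i.d.\ sampling from $F$,
\[
P\Big(\|\beta_n-\Xi\|\le\frac{\log n}{20\sqrt n}\Big)\le\eta_n
\]
for every process $\Xi$ that is independent of the data and is distributed
either as $B(F)$ or as $\alpha_n$.
\end{theorem}

With Theorem \ref{iid} and \cite{KMT}, this identifies $n^{-1/2}\log n$ as the
minimax rate for simulating either law from the data. The weighted bootstrap
attains it. All proofs are in Section \ref{proofs}.

\section{An application to kernel density estimation}

Let the data be i.i.d.\ with a density. Let $K$ be a right-continuous, compactly
supported kernel with finite total variation $v(K)$. For $h>0$ define
\[
f_{n,h}(x)=\frac1{nh}\sum_iK\Big(\frac{x-X_i}h\Big),\qquad
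f_{n,h}^*(x)=\frac1h\sum_iW_{i;n}K\Big(\frac{x-X_i}h\Big),
\]
and put $\gamma_{n,h}^*=\sqrt{nh^2}\,(f_{n,h}^*-f_{n,h})$.

\begin{theorem}\label{kernel}
Take the weights {\rm(\ref{iidw})} and assume {\rm(A1)} and {\rm(A2)}. There
are centered Gaussian fields $G_n(h,x)$, independent of the data and with the
covariance of $K((x-X_1)/h)$, such that almost surely, for all large $n$ and all
$z>0$,
\[
P\Big(\sup_{h>0}\sup_x|\gamma_{n,h}^*(x)-G_n(h,x)|>
v(K)\frac{K_4\log n+z}{\sqrt n}\,\Big|\,X_1,\dots,X_n\Big)\le e^{-K_5z}.
\]
\end{theorem}

In particular one may insert any bandwidth $\hat h$ computed from the data.
Given the data, $G_n(\hat h,\cdot)$ is still Gaussian with the stated covariance.

\section{Proofs}\label{proofs}

The positive constants $c,C$ may change from line to line. We write $g(I)$ for
the increment of a function $g$ over an interval $I$. A dyadic interval of
length $2^{-j}$ has \emph{level} $j$. Let $h_I$ be $1$ on the left half of $I$,
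$-1$ on its right half and $0$ elsewhere, and put
$\lambda_I(t)=|I|^{-1}\int_0^th_I$. If the $\xi_I$ are independent standard
normal variables, then
\begin{equation}\label{levy}
B(t)=\sum_I|I|^{1/2}\lambda_I(t)\xi_I
\end{equation}
is a Brownian bridge. We use three known results.

\begin{enumerate}
\item[(F1)] \cite[Theorem 4]{Ho} The moment generating function of a sum sampled
without replacement is at most that of the sum sampled with replacement.
\item[(F2)] \cite{JP} Multinomial vectors, and uniform random arrangements of
fixed numbers, are negatively associated. In particular
$E\prod f_k\le\prod Ef_k$ for nonnegative functions of disjoint sets of
coordinates that are all nondecreasing or all nonincreasing.
\item[(F3)] \cite[Theorem 1.1]{HRW} Let $\epsilon$ be uniform among the vectors
of $\{-1,1\}^N$ with sum $D$. Put $\zeta=\sum b_i\epsilon_i$,
$\bar b=N^{-1}\sum b_i$ and $s^2=(1-D^2/N^2)\sum(b_i-\bar b)^2$. If $s>0$ then,
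with a universal $A_0$,
\[
\Big|\log\frac{P(\zeta-D\bar b\ge xs)}{1-\Phi(x)}\Big|
\le A_0(1+x)^3\frac{\sum|b_i-\bar b|^3}{s^3},\qquad
0\le x\le\frac{s}{A_0\max|b_i-\bar b|}.
\]
\end{enumerate}

We record two elementary bounds. If $|D|\le1$ in (F3), then
$|E\zeta|\le(\sum b_i^2)^{1/2}$. Applying (F2) and Hoeffding's lemma to the
positive and the negative $b_i$ separately gives
\begin{equation}\label{subg}
P\Big(|\zeta|>(1+2x)\big({\textstyle\sum}b_i^2\big)^{1/2}\Big)\le4e^{-x^2/2}.
\end{equation}
Next, let $N$ be binomial or hypergeometric with $EN\le we^{-k/2}$, where
$k\ge1$. Since $P(N=r)\le(EN)^r/r!$,
\begin{equation}\label{crowd}
E\big(e^{kN/4};N>8w\big)\le e^{-2w}E\big(e^{kN/2};N\ge1\big)
\le e^{-2w}(e^w-1)\le we^{-w}.
\end{equation}

\begin{lemma}\label{quant}
In the setting of {\rm(F3)}, with $s=0$ allowed, let $|D|\le1$, $v\ge1$ and
$\sum(b_i^2+b_i^4)\le Av$. Let $q$ be the quantile function of $\zeta$. For all
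real $z$, with $C$ depending only on $A$,
\[
|q(\Phi(z))-\sqrt v\,z|\le C(1+z^2+\Gamma),\qquad
\Gamma=\frac{(\sum b_i^2-v)^2+(\sum b_i)^2}{v}.
\]
\end{lemma}

\noindent{\bf Proof.} Put $r=1+|z|$ and $Q=r^2+\Gamma$. Let $\delta\le1$ be a
small constant depending on $A$. By (\ref{subg}), $|q(\Phi(z))|\le Cr\sqrt v$,
which suffices if $Q\ge\delta v$. Assume then that $Q<\delta v$. The constants
below do not depend on $\delta$.

Replace by zero every $b_i$ with $|b_i|>\sqrt v/(8A_0r)$. Since
$\sum|b_i|^3\le Av$, the removed terms have $\sum|b_i|\le Cr^2$ and
$\sum b_i^2\le Cr\sqrt v$. Thus $q$ changes by at most $Cr^2$, and the new value
of $\Gamma$ is at most $CQ$. We continue with the truncated vector.

For small $\delta$ we have $\sum b_i^2\ge v/2$, so $N\ge v/(4A)$ by the
Cauchy--Schwarz inequality. It follows that
\[
|D\bar b|\le C,\qquad |s-\sqrt v|\le C\sqrt Q\le\sqrt v/2 .
\]
Hence (F3) applies to both tails of $\tilde\zeta=(\zeta-D\bar b)/s$ for
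$0\le x\le2r$, and its right side is at most $C(1+x)^3/\sqrt v$.

Put $\psi(x)=\Phi^{-1}(P(\tilde\zeta\le x))$. For $x\ge0$, the derivative of
$-\log(1-\Phi)$ is at least $c(1+x)$ on $[(x-1)/2,\infty)$. Since
$r/\sqrt v\le\sqrt\delta$, we obtain
\[
|\psi(x)-x|\le\eta:=Cr^2/\sqrt v\le r/2,\qquad |x|<2r.
\]
Therefore $\psi(z-2\eta)<z<\psi(z+2\eta)$, and the $\Phi(z)$-quantile of
$\tilde\zeta$ is within $2\eta$ of $z$. Finally
$|D\bar b|+2s\eta+|s-\sqrt v||z|\le CQ$. \done

\begin{lemma}\label{perm}
Let $A\ge1$ and suppose that
\begin{equation}\label{hyp}
1\le V\le n,\qquad \sum_{i=1}^na_i=0,\qquad \sum_{i=1}^na_i^2e^{|a_i|}\le AV .
\end{equation}
Let $(u_i)$ be a uniform random arrangement of $1/n,2/n,\dots,1$. Put
$Y(t)=\sum a_i\one\{u_i\le t\}$ and $\Gamma_0=(\sum a_i^2-V)^2/V$. There is a
Brownian bridge $B$ such that for all $s,x>0$, with $C$ depending only on $A$,
\[
P\Big(\sup_{t\wedge(1-t)\le s}|Y(t)-\sqrt VB(t)|>
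C\{\Gamma_0+\log(2+Vs)+x\}\Big)\le e^{-x}.
\]
\end{lemma}

\noindent{\bf Proof.} We run the dyadic scheme, leaving out large weights
wherever too many of them fall together.

\head{Step 1: construction.} Let $2^{J-1}\le V<2^J$ and $v_j=V2^{-j}$. An
interval of level $j\le J$ contains at most $3n2^{-j}$ of the $u_i$, and the
numbers in its two halves differ by at most one.

Class $0$ consists of the indices with $|a_i|\le1$. For $k\ge1$, class $k$
consists of those with $k<|a_i|\le k+1$, and it has at most $AVe^{-k}$ members.
Let $N_{I,k}$ count its members with $u_i\in I$. Call class $k\ge1$
\emph{crowded} in an interval $I$ of level $j$ if
\[
N_{I,k}>8w_{jk},\qquad w_{jk}=3Av_je^{-k/2}.
\]
No class is crowded in $(0,1]$. Put $b_i^I=a_i$ if $u_i\in I$ and the class of
$i$ is crowded in no dyadic interval containing $I$. Put $b_i^I=0$ otherwise.
Let $\zeta_I=\sum_ib_i^Ih_I(u_i)$.

Let $\mathcal F_j$ record which interval of level $j$ contains each $u_i$,
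together with the auxiliary randomness used at earlier levels. Given
$\mathcal F_j$, the vectors $(h_I(u_i))_{u_i\in I}$ of level $j$ are independent
and distributed as in (F3), with $|D|\le1$. For $j<J$, let $\Phi(\xi_I)$ be the
randomized probability transform of $\zeta_I$ under its law given
$\mathcal F_j$. For $j\ge J$ take fresh normal variables. The $\xi_I$ are then
independent and standard normal, and we define $B$ by (\ref{levy}).

\head{Step 2: reduction to one point.} Assume $s\le1$, as we may. Let $m\le J$
be the largest integer with $2^{-m}\ge s$, and put $L=J-m+1\le C\log(2+Vs)$. We
treat $[0,2^{-m}]$; the other end is symmetric. Call $\Theta$ \emph{tame} if
$Ee^{c\Theta}\le e^{CL}$. Sums of boundedly many tame variables are tame. So are
maxima of $2^L$ tame variables with common constants.

By (F1) and $e^u\le1+u+u^2e^{|u|}/2$, any subinterval $I'$ of an interval of
level $j\le J$ satisfies
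\begin{equation}\label{mgf}
Ee^{|Y(I')|}\le2e^{2Av_j}.
\end{equation}
The sequence $nY(k/n)/(n-k)$ is a martingale, and $n/(n-k)\le3$ for
$k\le\lceil n/2\rceil$. By Doob's inequality, (\ref{mgf}) and exchangeability,
the oscillation of $Y$ on an interval of level $J$ is tame. So is that of
$\sqrt VB$, since $v_J<1$. It therefore suffices to bound $|Y(t)-\sqrt VB(t)|$
by $C\Gamma_0$ plus a tame variable, for each multiple $t$ of $2^{-J}$ in
$(0,2^{-m}]$.

Fix such a $t$, and abbreviate the index $I_j=I_j(t)$ to $j$. Put
$\omega_j=\min(1,2^{(j-m)/2})$. Then $0\le\lambda_j(t)\le\omega_j$ and
$\sum_{j\le J}\omega_j\le CL$. In particular $\sum_{j<J}\omega_j\xi_j^2$ is tame.

\head{Step 3: exceptional configurations.} Define
\[
M_k=(k+1)\max_{j\le J}\omega_jN_{j,k}\one\{N_{j,k}>8w_{jk}\},\qquad
M=\sum_{k\ge1}M_k .
\]
The variable $M_k$ is a nondecreasing function of the depths
$\max\{j\le J:u_i\in I_j\}$ of the members of class $k$. The $n$ depths are a
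uniform arrangement of fixed numbers. By (F2), (\ref{crowd}) and the inequality
$e^{\omega u}-1\le\omega e^u$ for $0\le\omega\le1$,
\[
Ee^{M/8}\le\prod_k\Big(1+\sum_j\omega_jw_{jk}e^{-w_{jk}}\Big)\le e^{CL}.
\]
Here we used that $w_{jk}$ is geometric in $k$, so that
$\sum_kw_{jk}e^{-w_{jk}}\le C$. Thus $M$ is tame.

Let $\kappa$ be the first $j<J$ with
$\sum_{|a_i|\le1}a_i^2\one\{u_i\in I_j\}>7Av_j$, and let $\kappa=J$ if there is
none. By (F1) the exponential of this sum has mean at most $e^{6Av_j}$. Hence
$P(\kappa=j)\le e^{-v_j}$ for $j<J$, and $v_\kappa$ is tame. By the definitions
of $\kappa$ and of crowding,
\begin{equation}\label{four}
\sum_i\big\{(b_i^j)^2+(b_i^j)^4\big\}\le Cv_j,\qquad j<\kappa .
\end{equation}

\head{Step 4: the expansion.} Let $g_j$ be obtained by averaging $\one_{(0,t]}$
over each interval of level $j$. Then $g_0=t$ and
$g_{j+1}-g_j=\lambda_j(t)h_j$. Since $\sum a_i=0$,
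\[
Y(t)=\sum_{j<\kappa}\lambda_j(t)\sum_ia_ih_j(u_i)+R_\kappa,\qquad
R_j=\sum_ia_i(\one_{(0,t]}-g_j)(u_i).
\]
We have $|R_j|\le|Y(I_j\cap(0,t])|+|Y(I_j)|$. By (\ref{mgf}) and the
Cauchy--Schwarz inequality,
\[
Ee^{(|R_\kappa|-4Av_\kappa)/4}\le\sum_{j\le J}\sqrt{2P(\kappa=j)}\le C,
\]
so $|R_\kappa|$ is tame.

Now replace $\sum_ia_ih_j(u_i)$ by $\zeta_j$. A class $k$ first crowded at level
$l<\kappa$ changes the total by the sum of $a_i(g_\kappa-g_l)(u_i)$ over its
members. We claim that this is at most $2M_k$ in absolute value. If $l\ge m$,
use $|g_\kappa-g_l|\le\one_{I_l}$. If $l<m$, put $j=\kappa\wedge m$. Then
\[
0\le g_l\le2^{l-m}\one_{I_l},\qquad 0\le g_\kappa\le2^{j-m}\one_{I_j},
\]
and either class $k$ is crowded in $I_j$ or $2^jN_{j,k}\le2^lN_{l,k}$. The claim
follows in both cases.

In $\sqrt VB(t)=\sum_{j<J}\lambda_j(t)\sqrt{v_j}\,\xi_j$, the terms with
$j\ge\kappa$ contribute at most $v_\kappa+\sum\omega_j\xi_j^2$. For $j<\kappa$,
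(\ref{four}) allows us to apply Lemma \ref{quant}. Let $\Gamma_j$ be the value
of $\Gamma$ for $(b_i^j)$ and $v_j$, which agrees with $\Gamma_0$ at $j=0$. We
conclude that $|Y(t)-\sqrt VB(t)|$ is at most a tame variable plus
$C\sum_{j<\kappa}\omega_j\Gamma_j$.

\head{Step 5: the sum of the $\Gamma_j$.} For $p=1,2$ set
\[
\gamma_j=v_j^{-1/2}\Big|\sum_i(b_i^j)^p-(p-1)v_j\Big|,\qquad
\eta_j=\one\{j<\kappa\}\,v_j^{-1/2}\sum_i(b_i^j)^ph_j(u_i).
\]
Thus $\Gamma_j$ is the sum of the two values of $\gamma_j^2$. Let $d_j$ be the
sum of the $|a_i|$ over the $u_i\in I_j$ whose class is first crowded at level
$j$. Then $\sum_j\omega_jd_j\le M$. If $j<\kappa$, the indices counted in
$d_{j+1}$ satisfy
\[
\sum|a_i|^p\le\sum a_i^2\le\Big(d_{j+1}\sum|a_i|^3\Big)^{1/2}
\le C\sqrt{v_jd_{j+1}}
\]
by (\ref{four}). Since $\one_{I_{j+1}}=(\one_{I_j}\pm h_j)/2$, we get
\[
\gamma_{j+1}\le2^{-1/2}(\gamma_j+|\eta_j|)+C\sqrt{d_{j+1}},\qquad j<\kappa .
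\]
As $\omega_{j+1}\le\sqrt2\,\omega_j$, the recursion for
$\sqrt{\omega_j}\,\gamma_j$ contracts with ratio $2^{-1/4}$. Young's convolution
inequality gives
\[
\sum_{j<\kappa}\omega_j\gamma_j^2\le
C\Big(\gamma_0^2+\sum_{j<J}\omega_j\eta_j^2+M\Big).
\]
Finally, (\ref{subg}), (\ref{four}) and Jensen's inequality give
$E(e^{c\omega_j\eta_j^2}\mid\mathcal F_j)\le2^{\omega_j}$. Hence
$\sum\omega_j\eta_j^2$ is tame. \done

The next lemma removes the loss of order $n^{-1/4}$ incurred by replacing
$B(F_n)$ with $B(F)$. Let $\mu$ be a probability measure on $(0,1)$ with
distribution function $G$, and put $\delta(I)=|\sqrt{\mu(I)}-\sqrt{|I|}|$. By
the Euclidean triangle inequality, $\delta^2$ is subadditive over disjoint
unions. For $0\le m\le J_n$ define
\[
T_m=\max_t\sum_{I\in\mathcal P_t}\min\{1,(2^m|I|)^{-1/2}\}\,\delta(I)^2,\qquad
L_m=J_n-m+1,
\]
where $t$ ranges over $(0,2^{-m}]\cup(1-2^{-m},1]$. If $\mu$ is the empirical
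measure of the $U_i$, then $nT_0=H_n^2$.

\begin{lemma}\label{clock}
There are Brownian bridges $\widetilde B$ and $B$ such that for all
$0\le m\le J_n$ and $x>0$, with a universal $C$,
\[
P\Big(\sup_{t\wedge(1-t)\le2^{-m}}|\widetilde B(G(t))-B(t)|>
C\sqrt{(T_m+1/n)(L_m+x)}\Big)\le e^{-x}.
\]
\end{lemma}

\noindent{\bf Proof.} Take $B$ from (\ref{levy}). Define $S$ recursively on the
multiples of $2^{-J_n}$, starting from $S(0)=S(1)=0$. If $I=(l,r]$ has midpoint
$o$, put $\theta_I=\mu((l,o])/\mu(I)$, or $\theta_I=1/2$ when $\mu(I)=0$, and
\[
S(o)=(1-\theta_I)S(l)+\theta_IS(r)+\sqrt{\theta_I(1-\theta_I)\mu(I)}\;\xi_I .
\]
By the Markov property, $S$ has the law of a bridge evaluated at the points
$G(t)$. We extend it to a bridge $\widetilde B$ with $\widetilde B(G)=S$ on the
grid. The difference $R=S-B$ satisfies
\[
R(o)=(1-\theta_I)R(l)+\theta_IR(r)+p_I\xi_I+q_I|I|^{-1/2}B(I),
\]
where
\[
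p_I=\sqrt{\theta_I(1-\theta_I)\mu(I)}-\tfrac12\sqrt{|I|},\qquad
q_I=(\theta_I-\tfrac12)\sqrt{|I|}.
\]

Fix a grid point $t\in(0,2^{-m}]$, the other end being symmetric, and abbreviate
$I_j(t)$ as before. The recursion takes convex combinations, so
\[
R(t)=\sum_{j<J_n}\phi_j\big\{p_j\xi_j+q_j2^{j/2}B(I_j)\big\}
\]
with nonrandom $\phi_j\in[0,1]$. For $j<m$ we have $\phi_j=G(t)/\mu(I_{j+1})$
whenever the denominator is positive. The covariance of $2^{j/2}B(I_j)$ and
$2^{k/2}B(I_k)$ lies in $[0,2^{-|j-k|/2}]$. Hence
\begin{equation}\label{var}
\operatorname{Var}R(t)\le C\sum_j\phi_j^2(p_j^2+q_j^2).
\end{equation}
We shall show that $\operatorname{Var}R(t)\le CT_m$.

Put $z_j=\min(\delta(I_j),2^{-j/2})$. We first check that
\begin{equation}\label{pq}
|p_j|+|q_j|\le C\{\delta(I_j\setminus I_{j+1})+z_{j+1}\}.
\end{equation}
Let $a^2$ and $b^2$ be the masses of the two halves of $I_j$, and let
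$s=2^{-(j+1)/2}$. Then
\[
p_j=\frac{ab}{\sqrt{a^2+b^2}}-\frac s{\sqrt2},\qquad
q_j=\sqrt2\,s\Big(\frac{a^2}{a^2+b^2}-\frac12\Big).
\]
Both vanish at $(a,b)=(s,s)$ and are $C$-Lipschitz on $[s/2,3s/2]^2$. Outside
this square the sum in braces in (\ref{pq}) is at least $s/2$, while
$|q_j|\le s$ and $|p_j|\le(a\wedge b)+s\le\delta(I_j\setminus I_{j+1})+2s$. This
proves (\ref{pq}).

Consider the levels $j\ge m$. We have $\delta(I_j)\le2^{j/2}|\mu(I_j)-2^{-j}|$,
and $|\mu(I)-|I||\le2\sqrt{|I|}\,\delta(I)+\delta(I)^2$ for every $I$. Thus
\[
z_j\le2\sum_{I\in\mathcal P_t,\ I\subset I_j}(2^j|I|)^{1/2}\delta(I)
+\min(2^{j/2}T_m,2^{-j/2}).
\]
The partition $\mathcal P_t$ has at most two cells of each length. Young's
inequality for the first term and a geometric sum for the second give
$\sum_{j\ge m}z_j^2\le CT_m$. These levels therefore contribute at most $CT_m$
to (\ref{var}).

For $j\le m$ we have
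\begin{equation}\label{coarse}
\delta(I_j)^2\le\sum_{I\in\mathcal P_t,\ I\subset I_j}\delta(I)^2
\le2^{(m-j)/2}T_m .
\end{equation}
If $T_m\ge2^{-m}/4$, then directly
$\operatorname{Var}R(t)\le2\mu(I_m)+2^{1-m}\le CT_m$. Otherwise (\ref{coarse})
gives $1/4\le2^j\mu(I_j)\le9/4$ for $j\le m$, so that $\phi_j\le C2^{j-m}$ for
$j<m$. By (\ref{pq}) and (\ref{coarse}), the levels $j<m$ then also contribute
at most $CT_m$ to (\ref{var}).

The $2^{J_n-m}$ intervals of level $J_n$ in $(0,2^{-m}]$ have length at most
$1/n$ and mass at most $2(T_m+1/n)$. On each of them the oscillations of $B$ and
$\widetilde B(G)$ are sub-Gaussian with scale $C\sqrt{T_m+1/n}$. A union bound
over these intervals and the grid points completes the proof. \done

\begin{lemma}\label{hell}
Let $\mu$ be the empirical measure of the $U_i$ and assume {\rm(A3)}. Then
$P(nT_m>C(L_m+x))\le e^{-x}$, with $C$ depending only on $\Lambda$.
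\end{lemma}

\noindent{\bf Proof.} Take $r$ disjoint intervals $I$ and integers $k_I$, and put
$s_I=\max(|k_I|,\sqrt{n|I|})$. Consider the event that each
$\sqrt{N_I}-\sqrt{n|I|}$, rounded towards zero, equals $k_I$. On this event
$k_I(N_I-n|I|)\ge k_I^2s_I$. By (A3) with $f=\sum_Ik_I\one_I/(2\Lambda s_I)$, it
has probability at most $\exp(-\sum k_I^2/(4\Lambda))$. Summing over $(k_I)$
gives
\[
E\exp\Big(\frac n{16\Lambda}\sum_I\delta(I)^2\Big)\le C^r .
\]
Apply this to the $L_m$ cells of $\mathcal P_t$ inside $I_m(t)$. The
coefficients of the other cells in $T_m$ have a bounded sum, so the case $r=1$
and Jensen's inequality cover them. At most $2^{L_m}$ partitions occur. Hence
$Ee^{cnT_m}\le e^{CL_m}$. \done

\head{Proof of Theorem \ref{main}.} If $\sigma_n=0$, take a fresh bridge.
Otherwise put $a_i=y_i/\tau_n$ and $V=n\sigma_n^2/\tau_n^2$. By (\ref{basic}),
condition (\ref{hyp}) holds with $A=e$, and $\Gamma_0=0$.

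Let $\mu$ be the empirical measure of the $U_i$. Let $\pi$ sort the $U_i$, with
ties broken at random. Given $\mathcal G_n$, the vector $a^\pi=(a_{\pi(k)})$ is a
uniform arrangement of known numbers. So $Y(t)=\sum_{k\le nt}a_{\pi(k)}$ has the
law considered in Lemma \ref{perm}, and
\[
\sum_ia_i\one\{X_i\le t\}=Y(G(F(t))).
\]
Using fresh randomness, draw $\widetilde B$ from the conditional law of the
bridge of Lemma \ref{perm} given $Y$. Then draw $B_n^*$ from the conditional law
of $B$ given $\widetilde B$ in Lemma \ref{clock}. Both constructions are
measurable in their parameters. Given $\mathcal G_n$, the process $B_n^*$ is a
standard bridge, so it is independent of $\mathcal G_n$.

The construction uses only $a^\pi$, $\mu$ and fresh randomness. If the $U_i$ are
exchangeable, $\pi$ is uniform and independent of the pair formed by $\mu$ and
the weight vector. Then $a^\pi$ is a uniform arrangement given that pair as
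well. This proves (iii).

Choose $m$ with $2^{-m-1}<d/n\le2^{-m}$, so that $L_m\le C\log(2d)$. Each end
interval of level $m$ has mass at most $2(2^{-m}+T_m)$. By Lemmas \ref{perm} and
\ref{clock}, with conditional probability at least $1-2e^{-x}$,
\begin{multline}\label{comb}
\Big\|\sum_ia_i\one\{X_i\le\cdot\}-\sqrt VB_n^*(F)\Big\|_d\\
\le C\Big\{\Gamma_0+\log\big(2+V(2^{-m}+T_m)\big)+x
+\sqrt{V(T_m+1/n)(L_m+x)}\Big\}.
\end{multline}
For (i), take $d=n$, multiply by $\tau_n$, and use $T_0=H_n^2/n\le2$ and
(\ref{basic}). The first bound in (ii) follows from (i), Lemma \ref{hell} and
(\ref{basic}). By Lemma \ref{hell} and $V\le n$, the right side of (\ref{comb})
is at most
\begin{equation}\label{comb2}
C\{\Gamma_0+\log(2d)+x\}
\end{equation}
outside an event of probability $e^{-x}$. This gives the second bound. \done

\head{Proof of Theorem \ref{iid}.} We first trim the $Z_i$ so that (\ref{hyp})
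holds with nonrandom $A$ and $V$. Choose $z_0\ge1$ with $Ee^{Z/z_0}\le3$. Since
$\|\alpha_n^*\|\le\sqrt n$, a fresh bridge suffices when $n<16z_0^2$. Assume
$n\ge16z_0^2$.

For $k\ge0$, let class $k$ consist of the $i$ with $k<Z_i/z_0\le k+1$. Put
$w_k=3ne^{-k/2}$, and call the class crowded if it has more than $8w_k$ members.
Class $0$ is never crowded. Let $Z_i'=0$ on crowded classes and $Z_i'=Z_i$
elsewhere, and put $M=\sum(Z_i-Z_i')$. By (F2) and (\ref{crowd}),
\[
Ee^{M/(8z_0)}\le\prod_k(1+w_ke^{-w_k})\le C.
\]
By construction, $\sum(1+Z_i')^2e^{Z_i'/(4z_0)}\le Cn$ surely. In particular the
sample mean $\bar Z'$ is bounded. Hence the exchangeable vector
$a_i=(Z_i'-\bar Z')/(4z_0)$ satisfies (\ref{hyp}) with $V=n/(16z_0^2)$ and a
nonrandom $A$.

Next we bound $\Gamma_0$. For $p=1,2$, let $S_k$ be the sum of the $(Z_i')^p$
over class $k$, minus $nE(Z^p;k<Z/z_0\le k+1)$. Then $|S_k|\le C(k+1)^2w_k$.
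Crowding has probability at most $e^{-w_k/2}$, and in its absence $S_k$
coincides with a centered i.i.d.\ sum. By Bernstein's inequality,
\[
P\big(|S_k|>(k+1)^2\sqrt{w_k}\,x\big)\le3e^{-cx^2}
\]
for $x\le C\sqrt{w_k}$, and the probability vanishes for larger $x$. Summing
sub-Gaussian norms over $k$ shows that $n^{-1/2}\sum_i\{(Z_i')^p-EZ^p\}$ has
bounded sub-Gaussian norm. By (A1) and the boundedness of $\bar Z'$, it follows
that $Ee^{c\Gamma_0}\le C$.

Construct $B_n^*$ from $(a_i)$ as in the preceding proof. The independence
statements and the bounds (\ref{comb}) and (\ref{comb2}) hold as before. Put
$S(t)=\sum(Z_i-\bar Z)\one\{X_i\le t\}$, so that $\sqrt n\,\alpha_n^*=S/\bar Z$.
The process $S$ differs from $4z_0\sum a_i\one\{X_i\le\cdot\}$ by at most $M$.

Let $\chi=n\min\{1,(\bar Z-1)^2\}$. Bernstein's inequality gives
$Ee^{c\chi}\le C$. If $\bar Z\ge1/2$, then $\sqrt n\,|1/\bar Z-1|\le2\sqrt\chi$.
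If $\bar Z<1/2$, then $\sqrt n\|\alpha_n^*\|\le n\le4\chi$. In both cases
\[
\sqrt n\,\|\alpha_n^*-B_n^*(F)\|_d\le
2\|S-\sqrt nB_n^*(F)\|_d+5\chi+\|B_n^*\|^2 .
\]
The theorem follows from (\ref{comb2}), since $M$, $\Gamma_0$, $\chi$ and
$\|B_n^*\|^2$ have exponential tails uniformly in $n$. \done

\head{Proof of Theorem \ref{lower}.} (i) We may take $U_i=F(X_i)$, which are
independent and uniform. Condition on the weights, with $\sigma_n>0$. Take $a_i$
and $V$ as in the proof of Theorem \ref{main}, and put $L=\log V$ and
$Y(t)=\sum a_i\one\{U_i\le t\}$. We claim that for each sufficiently small fixed
$\varepsilon>0$, with probability at least $1-CV^{-c}$, some interval $I$
satisfies
\begin{equation}\label{incr}
|I|\le\varepsilon^3L/V,\qquad |Y(I)|\ge\varepsilon L/2 .
\end{equation}
We may assume that $V$ is large.

The indices with $|a_i|>1/2$ contribute at least $(e-\sqrt e)V\ge V$ to
$\sum a_i^2e^{|a_i|}$. An index with $k/2<|a_i|\le(k+1)/2$, $k\ge1$, contributes
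at most $e^{2k}$, and $2\sum_{k\ge1}e^{-2k}<1$. Hence for some $u=k/2\ge1/2$
there is a set $\mathcal C$ of $m=\lceil Ve^{-8u}\rceil$ indices whose $a_i$ have
the same sign and exceed $u$ in absolute value. Say they are positive. If
$u\ge\varepsilon L$, a single jump gives (\ref{incr}).

Otherwise put $r=\lceil\varepsilon L/u\rceil$, so that
$r\le2\varepsilon L/u\le4\varepsilon L\le m$. Divide $(0,1]$ into
$N=\lceil V/(\varepsilon^3L)\rceil$ equal cells. A given cell contains $r$ or
more of the $U_i$, $i\in\mathcal C$, with probability at least
\[
\Big(\frac m{Nr}\Big)^re^{-2m/N}\ge
\exp\big(-L\{16\varepsilon+4\varepsilon\log(8/\varepsilon^2)+4\varepsilon^3\}\big)
\ge V^{-1/2}.
\]
By (F2) such a cell exists with probability at least $1-\exp(-NV^{-1/2})$. Let
$I$ be the first one, and write $Y(I)=\sum a_i(\one\{U_i\in I\}-1/N)$. The terms
in $\mathcal C$ add up to at least $ru-2V/N\ge3\varepsilon L/4$. Given
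$(U_i)_{i\in\mathcal C}$, the sum $Y'$ of the other terms satisfies
$Ee^{-Y'}\le\exp(eV/(2N))\le V^{2\varepsilon^3}$. So
$P(Y'<-\varepsilon L/4)\le V^{2\varepsilon^3-\varepsilon/4}$, which proves the
claim.

A bridge satisfies $P(\sup_{|I|\le h}|B(I)|>y\sqrt h)\le Ch^{-1}e^{-cy^2}$; see
\cite[Lemma 1.1.1]{CR}. Sum this over dyadic $h$. For a universal $C_1$ and any
$h_0\le1/4$, with probability at least $1-Ch_0$,
\begin{equation}\label{mod}
|B(I)|\le C_1\sqrt{h\log(1/h)}\quad\text{whenever }|I|\le h\le h_0 .
\end{equation}
Fix $\varepsilon$ so small that also $2C_1\varepsilon^{3/2}\le\varepsilon/4$.

Let $\Delta=\sqrt n\|\alpha_n^*-s_nB(F)\|$. It suffices to consider large $x$.
Since $B$ is continuous, $\Delta\ge\max|y_i|/2\ge\tau_n/2$. Thus
$\Delta<\rho_n/x$ forces $L>x/2-2$, and then
$1/V\le\varepsilon^3L/V\le h_0:=e^{1-x/4}$. On this event, (\ref{incr}) and
(\ref{mod}) both hold outside a set of probability $Ce^{-cx}$. Together they
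give $\Delta\ge\tau_n\varepsilon L/8\ge\varepsilon\rho_n/16\ge\rho_n/x$. This
proves (i).

(ii) Condition on $\mathcal G_n$, and let $\mu$ be the empirical measure of the
$U_i$. Take a dyadic interval $I$ with $f:=|I|\le1/8$ and $g:=\mu(I)\le1/2$. By
Lemma \ref{perm}, the mean of $|\sum y_i\one\{U_i\in I\}|$ is within $C\rho_n$ of
$\sigma_n\sqrt{2ng(1-g)/\pi}$. The mean of $\sigma_n\sqrt n\,|B_n^*(I)|$ is the
same expression with $f$ in place of $g$. Moreover
\[
\big|\sqrt{g(1-g)}-\sqrt{f(1-f)}\big|\ge\frac{|g-f|(1-f-g)}{\sqrt g+\sqrt f}
\ge\tfrac38\,\delta(I).
\]
Hence $E(\Delta_n\mid\mathcal G_n)\ge c\sigma_n\sqrt n\,\delta(I)-C\rho_n$.

It remains to find such an $I$ with $n\delta(I)^2\ge cH_n^2/\log n$. Suppose that
all intervals of level $3$ have mass at most $1/2$. Take the cell with the
largest $\delta$ in a partition attaining $H_n$. If it is longer than $1/8$,
split it into at most four intervals of level $3$ and use subadditivity. If
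instead some interval of level $3$ has mass above $1/2$, another has mass below
$1/14$. For the latter $\delta(I)\ge c$, while $H_n^2\le2n$. \done

\head{Proof of Theorem \ref{minimax}.} We hide gaps in the support of $F$ among
the gaps that the sample has by chance. Put
\[
k=\lfloor\sqrt n\rfloor,\qquad M=\Big\lceil\frac{4n}{k\log n}\Big\rceil,\qquad
p=\frac1{kM},\qquad \varepsilon=\frac{\log n}{20\sqrt n}.
\]
Then $np\sim\frac14\log n$ and $(1-p)^n\ge(1+o(1))n^{-1/4}$. Divide $(0,1]$ into
$k$ groups of $M+1$ equal cells. A parameter $\theta=(\theta_1,\dots,\theta_k)$
selects one cell in each group. Let $F_\theta$ be uniform on the remaining cells,
each of which has mass $p$. Its density is at most $2$.

For each $\theta$ fix any joint law of $(X,\beta_n,\Xi)$ allowed by the
statement, where $X$ denotes the sample. Draw $\theta$ uniformly. It suffices to
show that $P(\|\beta_n-\Xi\|\le\varepsilon)\to0$, uniformly in the rule and in
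these choices.

Given $X$, the $\theta_g$ are independent, and each is uniform on the cells of
its group that contain no observation. Put $\theta^1=\theta$. Draw
$\theta^2,\dots,\theta^r$ independently from this conditional law, with fresh
randomness. Since the rule does not depend on $\theta$, the variables
$\theta^1,\dots,\theta^r$ are i.i.d.\ given $(X,\beta_n)$.

The number of empty cells of positive mass in a group has mean
$M(1-p)^n\to\infty$. Its variance is at most its mean, because the indicators
are negatively correlated. Hence $P(\theta_g^2=\theta_g)\to0$. With probability
tending to one, $\theta^2$ therefore selects at least $k/2$ cells of positive
$F_\theta$-mass.

Given $\theta$, the process $\Xi$ is independent of $X$ and hence of $\theta^2$.
If $\Xi$ is distributed as $B(F_\theta)$, its largest increment over these cells
is at least $(1-o_P(1))\sqrt{2p\log k}$, and $\sqrt{2p\log k}\sim10\varepsilon$.
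If it is distributed as $\alpha_n$, the same mean and variance argument shows
that, with probability tending to one, one of these cells is empty for the
sample defining $\Xi$. The increment there is $-\sqrt n\,p\sim-5\varepsilon$. In
both cases, with probability $1-o(1)$, some cell $I$ selected by $\theta^2$ has
$|\Xi(I)|>4\varepsilon$. The same holds for $\theta^3,\dots,\theta^r$.

Call $\theta^i$ \emph{compatible} if $|\beta_n(I)|\le2\varepsilon$ for every cell
$I$ that it selects. Suppose that $\|\beta_n-\Xi\|\le\varepsilon$. Then
$\theta^1$ is compatible, since $\Xi$ is constant on its cells. Outside an event
of probability $r\,o(1)$, no other $\theta^i$ is compatible. By exchangeability
given $(X,\beta_n)$, the probability that $\theta^1$ is the only compatible one
is at most $1/r$. Thus
\[
P(\|\beta_n-\Xi\|\le\varepsilon)\le1/r+r\,o(1),
\]
where $o(1)$ depends on $n$ alone. Let $r\to\infty$ slowly. \done

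\head{Proof of Theorem \ref{kernel}.} Since
$K((x-X_i)/h)=\int\one\{X_i\le x-hu\}\,dK(u)$, we have
$\gamma_{n,h}^*(x)=\int\alpha_n^*(x-hu)\,dK(u)$. With the bridge of Theorem
\ref{iid}, define
\[
G_n(h,x)=\int B_n^*(F(x-hu))\,dK(u).
\]
This field is Gaussian and independent of the data, and by Fubini's theorem it
has the stated covariance. For all $h$ and $x$,
$|\gamma_{n,h}^*(x)-G_n(h,x)|\le v(K)\|\alpha_n^*-B_n^*(F)\|$. Now apply
(\ref{quenched}). \done

\begin{thebibliography}{99}\small
\bibitem{AB} S. Alvarez-Andrade and S. Bouzebda. Strong approximations for
weighted bootstrap of empirical and quantile processes with applications.
\emph{Stat. Methodol.} 11 (2013).
\bibitem{BG} C. Bhattacharjee and L. Goldstein. On strong embeddings by Stein's
method. \emph{Electron. J. Probab.} 21 (2016).
\bibitem{BE} S. Bouzebda and O. El-Dakkak. Approximations for general bootstrap
of empirical processes with an application to kernel-type density estimation.
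arXiv:0903.4954 (2009).
\bibitem{Ch} S. Chatterjee. A new approach to strong embeddings.
\emph{Probab. Theory Related Fields} 152 (2012).
\bibitem{CHK} M. Cs\"org\H{o}, L. Horv\'ath and P. Kokoszka. Approximation for
bootstrapped empirical processes. \emph{Proc. Amer. Math. Soc.} 128 (2000).
\bibitem{CR} M. Cs\"org\H{o} and P. R\'ev\'esz. \emph{Strong Approximations in
Probability and Statistics}. Academic Press, 1981.
\bibitem{CM} S. Cs\"org\H{o} and D. M. Mason. Bootstrapping empirical functions.
\emph{Ann. Statist.} 17 (1989).
\bibitem{EM} U. Einmahl and D. M. Mason. Approximations to permutation and
exchangeable processes. \emph{J. Theoret. Probab.} 5 (1992).
\bibitem{Ho} W. Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58 (1963).
\bibitem{HKS} L. Horv\'ath, P. Kokoszka and J. Steinebach. Approximations for
weighted bootstrap processes with an application.
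\emph{Statist. Probab. Lett.} 48 (2000).
\bibitem{HRW} Z. Hu, J. Robinson and Q. Wang. Cram\'er-type large deviations for
samples from a finite population. \emph{Ann. Statist.} 35 (2007).
\bibitem{JSF} B. Jiang, Q. Sun and J. Fan. Bernstein's inequality for general
Markov chains. arXiv:1805.10721 (2018).
\bibitem{JP} K. Joag-Dev and F. Proschan. Negative association of random
variables, with applications. \emph{Ann. Statist.} 11 (1983).
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial
sums of independent RV's, and the sample DF. I.
\emph{Z. Wahrsch. Verw. Gebiete} 32 (1975).
\bibitem{MN} D. M. Mason and M. A. Newton. A rank statistics approach to the
consistency of a general bootstrap. \emph{Ann. Statist.} 20 (1992).
\bibitem{MZ} D. M. Mason and W. R. van Zwet. A refinement of the KMT inequality
for the uniform empirical process. \emph{Ann. Probab.} 15 (1987).
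\bibitem{MR} F. Merlev\`ede and E. Rio. Strong approximation for additive
functionals of geometrically ergodic Markov chains.
\emph{Electron. J. Probab.} 20 (2015).
\bibitem{Sa} A. I. Sakhanenko. Rate of convergence in the invariance principle
for variables with exponential moments that are not identically distributed.
\emph{Trudy Inst. Mat. (Novosibirsk)} 3 (1984).
\bibitem{Sh} G. R. Shorack. Embedding the finite sampling process at a rate.
\emph{Ann. Probab.} 19 (1991).
\end{thebibliography}

\end{document}
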